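# Loss factorization by invariance under relabelling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a two-sentence proof of the Factorization Theorem of Patrini, Nielsen, Nock and Carioni. Subtracting a linear function of the mean operator from the risk leaves a quantity that ignores the labels, and the theorem follows by evaluating it on the doubled sample. No convexity, smoothness or finite dimension is needed. The same invariance gives sufficiency of the mean operator and the risk identities for positive-unlabelled and noisy data. We also show that the generalization and robustness bounds that accompanied the theorem fail as stated, and we give short proofs of corrected versions.

## 1 Introduction

A learner with noisy, missing or aggregated labels needs to know how much label information its objective uses. For linear classifiers and many losses, including logistic and square loss, the answer is a single vector, the *mean operator*. This is the Factorization Theorem, the main result of Patrini et al. [2016], cited below as [PNNC]. It writes the empirical risk as a linear function of that vector plus the risk on a *doubled sample*, in which every observation receives both labels.

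The original proof expands the loss into even and odd parts and identifies each part. We replace that calculation by one observation:

> *Once its linear term is removed, the risk is unchanged by relabelling. Factorization is the case of a labelling whose mean operator is zero.*

### 1.1 Contribution and related work

We prove the Factorization Theorem in full, from the definitions. The original argument is only a few lines long, so the saving on this theorem alone is modest: the expansion and its regrouping disappear. In addition, the new proof covers at once several identities that [PNNC] derives separately. The larger reduction in length concerns the generalization bound, which we prove in corrected form without any combinatorics on the doubled sample.

The ingredients have precedents. Factorization for symmetric proper losses is in [Patrini et al., 2014, Lemma 1]. The evenness of $l(t)-at$, our starting point, is noted in the proof of [PNNC, Lemma 6], where it serves to construct losses. Later work uses related explicit decompositions: Lemire Paquin et al. [2026] subtract the average of a loss over the classes, and Chen et al. [2026] use losses that are affine in the label.

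The closest viewpoint is that of Gopalan et al. [2023]. They compare risks under two labellings through the difference $\ell(1,t)-\ell(0,t)$, which is linear for generalized linear models. Our Corollary 2 is the margin form of that comparison, and we do not claim the identity as new. What we contribute is its derivation from invariance, and its use as a proof of factorization.

Section 2 fixes notation and recalls the known argument. Section 3 contains the new proof. Sections 4 and 5 apply it to weak supervision and label noise, and Section 6 discusses its scope. The appendices concern only the statistical bounds. All references to [PNNC] are to its arXiv version.

## 2 Learning setting and background

A sample is a sequence $\mathcal S=((x_i,y_i))_{i=1}^m$ with $x_i\in\mathbb R^d$ and $y_i\in\{-1,1\}$. We identify it with its empirical distribution and write $\mathbb E_{\mathcal S}$ for the average over it. A loss is any function $l:\mathbb R\to\mathbb R$. The risk of a hypothesis $h$ on a sample or distribution $P$ is
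$$R_P(h)=\mathbb E_P[\,l(yh(x))\,].$$
For distributions, we assume that the quantities averaged are integrable. A linear hypothesis $h=\langle\theta,\cdot\rangle$ is identified with $\theta$, and norms are Euclidean.

Following [PNNC], a loss is *$a$-linear-odd* if its odd part $l_o(t)=(l(t)-l(-t))/2$ equals $at$ for all $t$. Logistic loss has $a=-1/2$ and square loss has $a=-2$.

### 2.1 Background: the even-odd expansion

The proof in [PNNC] adds and subtracts $\frac12l(-yh(x))$ inside the risk and regroups the four resulting terms. It reindexes one pair as a sum over the two signs, and recognizes that sum as a risk on the doubled sample. Linearity then handles the other pair.

The most compact form of this argument checks
$$l(yt)=\tfrac12\big(l(t)+l(-t)\big)+y\,l_o(t)$$
for both signs, averages, and identifies the two terms. Either way, one derives a formula for the label-free part. The proof below needs no such formula.

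## 3 Invariance, factorization and sufficiency

**Definition.** The *mean operator* of $P$ is $\mu_P=\mathbb E_P[yx]$. The *doubled sample* $\mathcal S_{2x}$ consists of the $2m$ examples $(x_i,1)$ and $(x_i,-1)$, for $1\le i\le m$.

**Theorem 1 (Factorization; [PNNC, Theorem 3]).** *If $l$ is $a$-linear-odd, then every sample $\mathcal S$ and every linear hypothesis $h$ satisfy*
$$R_{\mathcal S}(h)=R_{\mathcal S_{2x}}(h)+a\,h(\mu_{\mathcal S}).$$

**Proof.** The assumption says that $g(t)=l(t)-at$ is even, so for any $P$, linearity of $h$ gives
$$R_P(h)-a\,h(\mu_P)=\mathbb E_P[\,g(yh(x))\,]=\mathbb E_P[\,g(h(x))\,].\tag{1}$$
The right side is the same for $\mathcal S$ and $\mathcal S_{2x}$, and $\mu_{\mathcal S_{2x}}=0$. ∎

The last term of the theorem is $l_o(h(\mu_{\mathcal S}))$. The first is $\frac1{2m}\sum_i\sum_{\sigma=\pm1}l(\sigma h(x_i))$, which [PNNC] writes as $\frac12R_{\mathcal S_{2x},l}(h)$ because its proof divides the sum over the doubled sample by $m$. We divide by the sample size $2m$. The two statements are therefore the same identity.

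Equation (1) compares any two labellings, so it also proves the following.

**Corollary 2 (Sufficiency).** *Let $l$ be $a$-linear-odd, and let $x$ have the same distribution under $P$ and $Q$. For every linear $h$,*
$$R_P(h)-R_Q(h)=a\,h(\mu_P-\mu_Q).\tag{2}$$
*In particular, if $a\ne0$, the two risks agree on all linear hypotheses exactly when $\mu_P=\mu_Q$.*

We turn to generalization. Theorem 7 of [PNNC] is false as stated (Appendix B). The next statement keeps its structure, with a label-free term and a term for the error in the mean operator.

**Theorem 3.** *Let $x_1,\dots,x_m$ be independent observations from $\mathcal D$, with $\|x\|\le X$, and let $\mathcal H=\{\theta:\|\theta\|\le B\}$. Let $l$ be $a$-linear-odd, with $g(t)=l(t)-at$ being $K$-Lipschitz on $[-XB,XB]$. For $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. For every $\hat\mu\in\mathbb R^d$ and every minimizer $\hat\theta$ of $R_{\mathcal S_{2x}}(\theta)+a\langle\theta,\hat\mu\rangle$ over $\mathcal H$,*
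$$R_{\mathcal D}(\hat\theta)-\min_{\mathcal H}R_{\mathcal D}\le\frac{KXB}{\sqrt m}\Big(2+\sqrt{2\log(1/\delta)}\Big)+2|a|B\,\|\mu_{\mathcal D}-\hat\mu\|.$$

(Proof in A.1.) By Theorem 1, the choice $\hat\mu=\mu_{\mathcal S}$ is ordinary empirical risk minimization.

If $l$ is $L$-Lipschitz, one may take $K=L-|a|$. Indeed, if a chord of $g$ has slope $q$, then the corresponding chord of $l$ and the chord over the reflected interval have slopes $a+q$ and $a-q$. Hence $|a|+|q|\le L$. If $l$ is also monotone, these slopes cannot have opposite signs, so $|q|\le|a|$ and one may take $K=L/2$.

## 4 Weakly supervised learning

Different forms of supervision correspond to different choices of $Q$ in (2).

| $Q$ is obtained from $P$ by | $\mu_P-\mu_Q$ | Equation (2) gives |
|---|---|---|
| replacing each label by a fair sign | $\mu_P$ | factorization |
| setting every label to $-1$ | $2\,\mathbb E_P[1\{y=1\}\,x]$ | the positive-unlabelled risk |
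| flipping label $y$ with probability $p_y$ | $2\,\mathbb E_P[p_y\,yx]$ | the risk under label noise |

For example, the second row reads
$$R_P(h)=\mathbb E_P[l(-h(x))]+2a\,\mathbb E_P[1\{y=1\}\,h(x)].$$
This is the identity behind the convex method of du Plessis et al. [2015]. Appendix D of [PNNC] derives it by a calculation separate from factorization. Here the two differ only in the reference labelling.

## 5 Asymmetric label noise

Let $\tilde{\mathcal D}$ be obtained from $\mathcal D$ by flipping positive and negative labels with probabilities $p_+,p_-\in[0,1/2)$, independently of $x$ given $y$. From $m$ independent noisy examples we form the estimator of [PNNC], which builds on Natarajan et al. [2013]:
$$\hat\mu=\frac1m\sum_i w_ix_i,\qquad w_i=\frac{\tilde y_i-(p_--p_+)}{1-p_--p_+}.$$
Its weights satisfy $|w_i|\le W$, where $W=(1+|p_--p_+|)/(1-p_--p_+)$.

**Corollary 4.** *In the setting of Theorem 3, use this $\hat\mu$ and put $s=\sqrt{2\log(2/\delta)}$. With probability at least $1-\delta$,*
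$$R_{\mathcal D}(\hat\theta)-\min_{\mathcal H}R_{\mathcal D}\le\frac{XB}{\sqrt m}\Big(K(2+s)+2|a|W(1+s)\Big).$$

(Proof in A.2.) This replaces [PNNC, Theorem 8]. It does not depend on the dimension, and the noise affects only the linear part. Without noise and with $K=L-|a|$, the terms not involving $s$ add up to $2LXB/\sqrt m$, the usual complexity term of Kakade et al. [2008].

### 5.1 Approximate robustness

**Corollary 5.** *Let $l$ be $a$-linear-odd, and let $\theta^\star$ and $\tilde\theta^\star$ minimize $R_{\mathcal D}$ and $R_{\tilde{\mathcal D}}$ over $\mathcal H$. Then*
$$R_{\tilde{\mathcal D}}(\theta^\star)-R_{\tilde{\mathcal D}}(\tilde\theta^\star)\le4|a|B\,\big\|\mathbb E_{\mathcal D}[p_y\,yx]\big\|.$$

(Proof in A.3.) For $p_+=p_-=p$, the right side is $4|a|Bp\|\mu_{\mathcal D}\|$, the bound of [PNNC, Theorem 10]. For unequal rates, that theorem has $\max(p_+,p_-)\|\mu_{\mathcal D}\|$ in place of our norm, and Appendix B gives a counterexample to it.

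## 6 Discussion and conclusion

**Kernels.** The proof of Theorem 1 works in any real vector space. Replacing $x$ by $k(\cdot,x)$ gives factorization in a reproducing kernel Hilbert space, with $\mu_{\mathcal S}=\mathbb E_{\mathcal S}[y\,k(\cdot,x)]$ and linear term $a\langle h,\mu_{\mathcal S}\rangle$.

**Arbitrary losses and hypotheses.** For every loss, $l-l_o$ is even. So for any $h$, the quantity $R_P(h)-\mathbb E_P[l_o(yh(x))]$ ignores the labels. Its second term vanishes on $\mathcal S_{2x}$ because $l_o$ is odd. Therefore
$$R_{\mathcal S}(h)=R_{\mathcal S_{2x}}(h)+\mathbb E_{\mathcal S}[l_o(yh(x))],$$
which is the general factorization identity of [PNNC, Theorem 12].

**The role of doubling.** The proof of Theorem 1 uses only that $\mathcal S_{2x}$ has the same distribution of observations as $\mathcal S$ and has mean operator zero. Any sample with these two properties can take its place. Doubling is a way to obtain one without knowing a single label.

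## Appendix A. Proofs

We use the bounded differences inequality [McDiarmid, 1989]. Let $Z$ be a function of $m$ independent variables such that changing any one of them changes $Z$ by at most $2b/m$. Then, with probability at least $1-\delta$,
$$Z\le\mathbb EZ+b\sqrt{2\log(1/\delta)/m}.\tag{3}$$

### A.1 Proof of Theorem 3

Put $G(\theta)=\mathbb E_{\mathcal D}\,g(\langle\theta,x\rangle)$ and $\Delta(\theta)=G(\theta)-\frac1m\sum_ig(\langle\theta,x_i\rangle)$. The following estimate is standard. Our proof merges the usual symmetrization and contraction arguments [Ledoux and Talagrand, 1991; Meir and Zhang, 2003] into one step.

**Lemma 6.** $\mathbb E\sup_{\mathcal H}\Delta\le2KXB/\sqrt m$.

**Proof.** By continuity and monotone convergence, it suffices to bound the maximum over a finite set $\Theta\subset\mathcal H$. Let $\sigma$ be a fair sign independent of $x$. We claim that for every $F:\Theta\to\mathbb R$,
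$$\mathbb E\max_{\theta\in\Theta}\big[F(\theta)+G(\theta)-g(\langle\theta,x\rangle)\big]\le\mathbb E\max_{\theta\in\Theta}\big[F(\theta)+2K\sigma\langle\theta,x\rangle\big].\tag{4}$$

Let $x'$ be an independent copy of $x$. Let $u$ and $u'$ attain the left maximum for $x$ and $x'$ respectively, with ties broken by a fixed order. Exchanging $x$ and $x'$ shows that $\mathbb EF(u)=\mathbb EF(u')$ and $\mathbb EG(u)=\mathbb Eg(\langle u,x'\rangle)=\mathbb Eg(\langle u',x\rangle)$. By the Lipschitz condition, the left side of (4) is then at most
$$\mathbb E\Big[\tfrac12\big(F(u)+F(u')\big)+K\,|\langle u-u',x\rangle|\Big].$$
On the right side of (4), substitute whichever of $u,u'$ has the larger inner product with $x$ when $\sigma=1$, and the other one when $\sigma=-1$. Averaging over $\sigma$ gives exactly the last display, which proves (4).

Apply (4) to the $m$ summands of $m\Delta$ in turn. At each step, condition on the variables with other indices, and let $F$ be the sum of the other $m-1$ terms in their current form. With independent fair signs $\sigma_i$, this yields
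$$m\,\mathbb E\max_\Theta\Delta\le2KB\;\mathbb E\Big\|\sum_i\sigma_ix_i\Big\|\le2KB\Big(\sum_i\mathbb E\|x_i\|^2\Big)^{1/2}\le2KXB\sqrt m.\qquad∎$$

Now let $\theta^\star$ minimize $R_{\mathcal D}$ over $\mathcal H$, and put $Z=\sup_{\mathcal H}\Delta-\Delta(\theta^\star)$. By (1),
$$R_{\mathcal D}(\theta)=\big[R_{\mathcal S_{2x}}(\theta)+a\langle\theta,\hat\mu\rangle\big]+\Delta(\theta)+a\langle\theta,\mu_{\mathcal D}-\hat\mu\rangle.$$
Since $\hat\theta$ minimizes the bracket and $\|\hat\theta-\theta^\star\|\le2B$,
$$R_{\mathcal D}(\hat\theta)-R_{\mathcal D}(\theta^\star)\le Z+2|a|B\,\|\mu_{\mathcal D}-\hat\mu\|.$$

We have $\mathbb E\Delta(\theta^\star)=0$, so Lemma 6 bounds $\mathbb EZ$. As $g$ is even, any two of its values on $[-XB,XB]$ differ by at most $KXB$. Changing one observation therefore changes $Z$ by at most $2KXB/m$. Inequality (3) with $b=KXB$ completes the proof, since $Z$ does not depend on $\hat\mu$ or $\hat\theta$. ∎

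### A.2 Proof of Corollary 4

Since $\mathbb E[\tilde y\mid x,y]=(1-2p_y)y$, we have $\mathbb E[w\mid x,y]=y$ for both labels. Thus $\hat\mu$ averages independent vectors with mean $\mu_{\mathcal D}$ and norm at most $WX$, and so $\mathbb E\|\hat\mu-\mu_{\mathcal D}\|^2\le W^2X^2/m$.

Changing one example changes $\|\hat\mu-\mu_{\mathcal D}\|$ by at most $2WX/m$. By (3), this norm is at most $WX(1+s)/\sqrt m$ with probability at least $1-\delta/2$. A union bound with Theorem 3 at level $\delta/2$ gives the claim. ∎

### A.3 Proof of Corollary 5

By (2), the left side equals
$$R_{\mathcal D}(\theta^\star)-R_{\mathcal D}(\tilde\theta^\star)-2a\big\langle\theta^\star-\tilde\theta^\star,\ \mathbb E_{\mathcal D}[p_y\,yx]\big\rangle.$$
The difference of risks is at most zero, and Cauchy–Schwarz bounds the remaining term. ∎

## Appendix B. Why the bounds need correction

None of the following affects the Factorization Theorem.

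**Generalization.** For $a=0$ and an $L$-Lipschitz loss, Theorems 7 and 8 of [PNNC] assert that, with probability at least $1-\delta$, the excess risk is at most
$$\kappa\,\frac{XBL}{\sqrt m}+\frac{cL}2\sqrt{\frac{\log(r/\delta)}m},\qquad\kappa=\frac{\sqrt2+1}4,\quad c=\max_\pm l(\pm XB).$$
Here $r$ is $1$ or $2$, depending on the form of the bound.

Take $l(t)=\max(0,1-|t|)$ and $X=B=L=1$, so that $a=c=0$ and the labels are irrelevant. Let $x$ be uniform on the standard basis $\{e_1,e_2\}$ of $\mathbb R^2$. On $\mathcal H$ we have $R_{\mathcal D}(\theta)=1-(|\theta_1|+|\theta_2|)/2$, with minimum $1-1/\sqrt2$.

With probability $2^{1-m}$, all observations equal a single $e_j$. The only empirical minimizers are then $\pm e_j$, whose excess risk is $1/\sqrt2-1/2$. For $m\ge9$ this exceeds $\kappa/\sqrt m$, so the bound fails whenever $\delta<2^{1-m}$. Taking $m$ larger defeats any other constant in place of $\kappa$.

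Requiring the loss to dominate the 0–1 loss does not help. Use the loss $1+l(t/M)$ and the observations $Mx$. Excess risks and $XBL$ are unchanged, while $cL=1/M$ tends to zero.

**Robustness.** Take square loss, $B=1$, $x\equiv1\in\mathbb R$, fair labels and $(p_+,p_-)=(0,1/4)$. Then $\mu_{\mathcal D}=0$, so [PNNC, Theorem 10] asserts a gap of zero. However,
$$R_{\mathcal D}(\theta)=1+\theta^2,\qquad R_{\tilde{\mathcal D}}(\theta)=1-\theta/2+\theta^2.$$
Hence $\theta^\star=0$ and $\tilde\theta^\star=1/4$, and the gap $R_{\tilde{\mathcal D}}(\theta^\star)-R_{\tilde{\mathcal D}}(\tilde\theta^\star)$ equals $1/16$.
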